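\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\AGL}{AGL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ind}{Ind}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Sharp Width Theorem for Equivariant Layers\\ with Point-wise Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

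\begin{document}
\maketitle

\begin{abstract}
Point-wise activations commute only with permutation-like representations. Features of any other type must therefore be embedded in a larger layer before such an activation can be applied.
We determine how large this layer has to be, in the worst case over all finite groups.
Every $d$-dimensional representation by rational matrices fits in an equivariant ReLU layer with $d^{(1/2+o(1))\log_2 d}$ neurons, whatever the order of the group, and this is optimal.
When $d$ is a large power of two, the worst-case width is exactly the kissing number of the Barnes--Wall lattice. It is half of that number for odd activations such as $\tanh$. For complex phase-equivariant activations and arbitrary complex representations, it is exactly the number of stabilizer states on $\log_2 d$ qubits.
For general $d$, we find all three quantities up to an additive constant.
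We then show that rotations of high order are the only further obstruction for arbitrary real representations. Finally, irreducible representations of the symmetric group need only almost linear width, whereas the layers of Invariant Graph Networks can need superpolynomial width.
\end{abstract}

\section{Introduction}\label{sec:intro}

Equivariant neural networks build the symmetries of a task into the model by letting a group act on every feature space \citep{wood1996,cohen2017}. Their linear layers can be defined for any representation, but their activations cannot.
Extending a theorem of \citet{wood1996}, \citet{pacini2024} characterized the representations that admit a non-affine point-wise activation. For a compact group these are the permutation representations and, if the activation is odd, the signed permutation representations. They deduced that a non-trivial irreducible feature can never make up a ReLU layer on its own.
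Such a feature can still be processed as a subrepresentation of a larger admissible layer. The characterization does not say how much larger, which leads to the following question.

\begin{quote}
\emph{How wide must an equivariant layer with point-wise activations be in order to contain a given representation of dimension $d$?}
\end{quote}

Regular representations answer this in terms of the order of the group, which is usually enormous. Classical arguments give bounds in terms of $d$ alone, but these are exponential or worse (Section~\ref{sec:related}). In familiar examples, by contrast, the overhead is small. It is not clear a priori whether the true cost is polynomial or exponential.

In this paper we show that it is neither, and we compute it. The worst-case width is quasi-polynomial in $d$, and it satisfies an exact recursion along the binary expansion of $d$ (Theorem~\ref{th:main}). It is attained by the automorphism groups of the Barnes--Wall lattices in the real case, and by the Clifford groups of quantum computation in the complex case. The latter case belongs to the setting of complex-valued networks, which \citet{pacini2024} proposed for future study.
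The result can also be read as a companion of Jordan's theorem on finite linear groups. For large $m$, every finite subgroup of $\GL_{2^m}(\C)$ permutes a spanning set of at most $2^m\prod_{j=1}^m(2^j+1)$ lines, and no smaller number works.

We then draw consequences for network design. For some groups, every equivariant ReLU network of polynomial width is constant, and for shallow networks a similar obstruction remains when weight sharing is dropped (Section~\ref{sec:implications}). The symmetric group is much better behaved, provided that one uses layers beyond those of Invariant Graph Networks (IGNs) (Section~\ref{sec:use}).

The results have some limitations. The upper bound relies on the classification of finite simple groups. The recursion is exact only above a threshold dimension, which we do not compute. Moreover, we measure the width needed to hold a representation, and approximating a given function of it may require more.

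Our contributions are the following:
(i) we determine the worst-case width of point-wise layers for three classes of activations, exactly in large dimensions $2^m$ and up to an additive constant in all dimensions,
(ii) we determine the width of every real representation of a finite group up to a quasi-polynomial factor, and
(iii) we give almost optimal layers for all irreducible representations of the symmetric group.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the main theorems. Section~\ref{sec:implications} derives lower bounds for whole networks, and Section~\ref{sec:use} treats rotations and permutations. Section~\ref{sec:concl} lists open questions. The proofs of the main theorems are in the Appendix.

\section{Related Work}\label{sec:related}

The constraint that point-wise activations place on representations was found by \citet{wood1996} and characterized in general by \citet{pacini2024}. The usual way around it is to apply the activation in a regular or quotient representation \citep{cohen2017,weiler2019,ong2026}. \citet{gibson2025} study the piecewise linear maps between irreducible representations that arise in this way, and \citet{aiello2026} treats compact groups. The effect of the hidden representations on separation power is analyzed by \citet{pacini2024sep}. To our knowledge, the size of the smallest admissible layer has not been studied as a function of the dimension of the feature.

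The closest mathematical results concern finite linear groups. \citet{collins2007,collins2008} proved that for $d\ge71$ a finite subgroup of $\GL_d(\C)$ has an abelian normal subgroup of index at most $(d+1)!$. Translating an eigenbasis of this subgroup gives an invariant spanning set of at most $d\,(d+1)!$ lines. For an irreducible rational representation, the shortest vectors of an invariant lattice form an invariant spanning set of size at most $2(2^d-1)$, by a classical argument of Minkowski. We are not aware of an earlier general subexponential bound.
The least size of an invariant set that \emph{generates} a lattice is known as its symmetric rank \citep{macdonald2011}. This quantity can be exponential: it is at least $2^d$ for signed permutations acting on $\Z^d+\Z(\frac12,\dots,\frac12)$. Our theorem shows that spanning is much cheaper than generating.

Our reduction to the generalized Fitting subgroup of a primitive group is the standard one, as in \citet{collins2008} and \citet{green2020}. The weight-space argument for small representations of classical groups follows \citet{landazuri1974} and \citet{tiep1996}. For symmetric groups we use the virtual degrees of \citet{larsen2008}, with the estimate of \citet{teyssier2024}. The extremal configurations are classical \citep{barnes1959,nebe2001,aaronson2004}. We need to know that they are the smallest orbits of their groups, and we give a short proof.

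\section{Preliminaries}\label{sec:prelim}

\subsection{Groups and Representations}

Symmetry groups are finite, representations are finite-dimensional, and logarithms are in base $2$. The constants implied by $O(\cdot)$ are absolute. A \emph{line} is a one-dimensional subspace.

A representation is \emph{monomial} if it has a basis whose lines are permuted by the group. Equivalently, it is a direct sum of representations induced from one-dimensional characters of subgroups. It is a \emph{permutation} representation if these characters can be taken trivial, and a \emph{signed permutation} representation if they take values in $\{\pm1\}$.

A real representation is \emph{rational} if it is given by rational matrices in some basis, or equivalently by integer matrices. This holds for all representations of the symmetric group $S_n$ and for the natural representation of every crystallographic point group. We identify a representation $V$ over $\Q$ with $V\otimes\R$ when we speak of its width.

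\subsection{Equivariant Neural Networks}

We use the model of \citet{pacini2024}, in which equivariant affine maps alternate with equivariant point-wise activations. Given a scalar function $f$, a representation is \emph{$f$-admissible} if it has a basis in which applying $f$ to each coordinate commutes with the group. We assume that $f$ is continuous and not affine over $\R$, and we distinguish three classes:
\begin{itemize}
\item[$(+)$] $f:\R\to\R$ is not odd, as for ReLU, GELU and softplus,
\item[$(\pm)$] $f:\R\to\R$ is odd, as for $\tanh$,
\item[$(\C)$] $f:\C\to\C$ satisfies $f(tz)=tf(z)$ whenever $|t|=1$, as for the modReLU function $\max(|z|-1,0)\,z/|z|$ \citep{arjovsky2016}.
\end{itemize}
Representations are real in the first two cases and complex in the third. The symbol $*$ stands for any of $+$, $\pm$ and $\C$.

\section{Main Result}\label{sec:main}

\begin{definition}
The \emph{width} of a $G$-representation $V$ with respect to $f$ is the least dimension of an $f$-admissible $G$-representation containing a copy of $V$.
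\end{definition}

The following lemma turns the characterization of \citet{pacini2024} into a geometric description of the width. It is proved in Appendix~\ref{app:spanning}.

\begin{lemma}\label{lem:spanning}
The width depends only on the class $*$ of $f$, and we denote it by $w_*(V)$. The number $w_+(V)$ is the least size of a $G$-invariant set of vectors spanning $V$. The numbers $w_\pm(V)$ and $w_\C(V)$ are the least size of a $G$-invariant set of real, respectively complex, lines spanning $V$.
\end{lemma}

For example, the symmetry group of a square acting on $\R^2$ has $w_+=4$ and $w_\pm=2$. In general $w_\pm\le w_+\le2w_\pm$, since each real line contains two unit vectors for an invariant norm.

\begin{definition}
We write $W_+(d)$ and $W_\pm(d)$ for the suprema of $w_+$ and $w_\pm$ over all rational representations of dimension $d$ of all finite groups. We write $W_\C(d)$ for the supremum of $w_\C$ over all complex representations of dimension $d$ of all finite groups. We set $W_*(0)=0$.
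\end{definition}

Without rationality the first two suprema would be infinite, and Theorem~\ref{th:real} below covers that case. The answer involves the sequences
\[
\tau_m=\prod_{j=1}^{m}(2^j+2)\qquad\text{and}\qquad \sigma_m=2^m\prod_{j=1}^{m}(2^j+1).
\]
For $m\ge1$, the first one, $4,24,240,4320,\dots$, counts the shortest vectors of the Barnes--Wall lattice in $\R^{2^m}$. The second one, $6,60,1080,36720,\dots$, counts the stabilizer states on $m$ qubits. Both grow as $2^{m^2/2+O(m)}$.

\begin{theorem}\label{th:main}
Let $\kappa_m$ be $\tau_m$, $\tau_m/2$ or $\sigma_m$ according as $*$ is $+$, $\pm$ or $\C$. There is an absolute constant $m_0$ such that, for all $m\ge m_0$ and $2^m\le d<2^{m+1}$,
\[
W_*(d)=\kappa_m+W_*(d-2^m).
\]
The inequality $\ge$ holds for all $m\ge4$. In particular:
\begin{enumerate}
\item $W_+(2^m)=\tau_m$, $W_\pm(2^m)=\tau_m/2$ and $W_\C(2^m)=\sigma_m$ for $m\ge m_0$,
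\item $W_*(d)=\sum_j\epsilon_j\kappa_j+O(1)$, where $d=\sum_j\epsilon_j2^j$ is the binary expansion of $d$,
\item $W_*(d)=d^{(1/2+o(1))\log d}$.
\end{enumerate}
\end{theorem}

A threshold is necessary. Proper subgroups of the Conway group $\mathrm{Co}_1$ have index at least $98280$ \citep{atlas}. Hence the automorphism group of the Leech lattice, acting on $\R^{24}$, has $w_+\ge196560$, while $\tau_5=146880$.

For an arbitrary real representation $V$, let $N(V)$ be the largest multiplicative order of an eigenvalue of a group element acting on $V$.

\begin{theorem}\label{th:real}
Every real representation $V$ of dimension $d\ge1$ of a finite group satisfies
\[
N(V)\le w_+(V)\le N(V)\,W_\C(d).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. For the upper bound in Theorem~\ref{th:main}, we break a representation into tensor factors belonging to quasisimple groups and to $p$-groups. A factor of dimension $2^x$ costs at most $2^{0.45x^2+O(x)}$ lines unless it belongs to a $2$-group. A nearly extremal representation is therefore dominated by a single $2$-group, for which we can count exactly. For the lower bound, a $2$-adic argument shows that every non-zero orbit of the Clifford group contains a vector with no zero coordinate.

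\section{Implications for Equivariant Networks}\label{sec:implications}

Let $\Gamma_m^\Q$ be the group of rational orthogonal matrices of size $2^m$ defined in Appendix~\ref{app:lower}. For $m\ge4$ it is the automorphism group of the Barnes--Wall lattice \citep{nebe2001}.

\subsection{Narrow Networks}

For connected compact groups, \citet{pacini2024} showed that point-wise networks collapse at every width. For finite groups the collapse can persist up to quasi-polynomial width.

\begin{corollary}
Let $m\ge4$. A $\Gamma_m^\Q$-equivariant network on $\R^{2^m}$ with activations of class $(+)$ is constant if its first hidden layer has fewer than $\tau_m$ neurons.
\end{corollary}

\begin{proof}
By the proof of Lemma~\ref{lem:spanning}, the first hidden layer is isomorphic to a permutation representation. In a permutation basis, the rows of the first weight matrix form an invariant set of fewer than $\tau_m$ vectors. By Lemma~\ref{lem:lower} they are all zero.
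\end{proof}

For inputs of dimension $128$, more than $10^9$ neurons are thus required.

\subsection{Networks without Weight Sharing}

For shallow ReLU networks, the width is an obstruction even when no group acts on the hidden layer. The proof tracks the hyperplanes along which the network bends, as in \citet{agrawal2022} and \citet{aiello2026}.

\begin{corollary}
Let $V$ be an irreducible orthogonal representation. Consider maps
\[
\Phi(x)=A(x)+\sum_{j=1}^n u_j\max\big(\langle v_j,x\rangle+b_j,0\big)
\]
from $V$ to arbitrary representations, where $A$ is affine and all parameters are unconstrained. The least $n$ for which some such $\Phi$ is equivariant and not affine is $w_\pm(V)$. For $\Gamma_m^\Q$ with $m\ge4$, it is at least $\tau_m/2$.
\end{corollary}

\begin{proof}
Collecting neurons with the same hyperplane, we write $\Phi$ as an affine map plus $\sum_k u'_k|\ell_k(x)|$. Here the $u'_k$ are non-zero and the affine functions $\ell_k$ define between $1$ and $n$ distinct hyperplanes. The union of these hyperplanes is the set where $\Phi$ is not locally affine, so it is invariant. Their normal lines form a non-empty invariant set, which spans $V$. Conversely, take a unit vector $v_j$ on each line of a smallest invariant spanning set. Then $\sum_j|\langle v_j,x\rangle|$ is invariant, not affine, and of the required form. The last claim follows from Lemma~\ref{lem:lower}.
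\end{proof}

\section{Practical Use Cases}\label{sec:use}

\subsection{Discretized Rotations}

The cyclic group of order $N\ge3$, acting on $\R^2$ by rotations, has $w_+=N$. Thus the impossibility result of \citet{pacini2024} for the full rotation group is the limit of a cost that grows with the angular resolution. By Theorem~\ref{th:real}, this is the only way in which a real representation can need more than quasi-polynomial width. Complex activations remove this cost entirely, since $W_\C(d)$ does not depend on $N$.

\subsection{On Invariant Graph Networks}

The hidden spaces of IGNs \citep{maron2019} are sums of representations $\R^{S_n/S_\mu}$, where the $S_\mu$ are Young subgroups. \citet{pacini2024} observed that all other subgroups give admissible layers too, and asked about the resulting models. We show that other subgroups make every irreducible representation cheap. Let $S^\lambda$ be the irreducible representation indexed by a partition $\lambda$ of $n$, and let $d_\lambda$ be its dimension \citep{sagan2001}. The following result does not depend on Theorem~\ref{th:main}.

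\begin{theorem}\label{th:sym}
There is an absolute constant $C$ such that, for all $n\ge2$ and all partitions $\lambda$ of $n$,
\[
w_\pm(S^\lambda)\le4\,d_\lambda^{\,1+C/\log n}\qquad\text{and}\qquad w_+(S^\lambda)\le8\,d_\lambda^{\,1+C/\log n}.
\]
\end{theorem}

\begin{proof}
Let $s$ be the length of the diagonal of $\lambda$. For $i\le s$ put $a_i=\lambda_i-i$ and $b_i=\lambda'_i-i$, where $\lambda'$ is the conjugate partition. The virtual degree of \citet{larsen2008} is $D(\lambda)=(n-1)!/\prod_ia_i!\,b_i!$, and \citet[Theorem~1.5]{teyssier2024} prove that $D(\lambda)\le d_\lambda^{1+C/\log n}$. So it is enough to show that $w_\pm(S^\lambda)\le4D(\lambda)$. Tensoring with the sign character preserves both sides, so we may assume $a_1\ge b_1$.

Induce from $\prod_i(S_{a_i+1}\times S_{b_i})$ the character that is trivial on each $S_{a_i+1}$ and is the sign on each $S_{b_i}$. The diagram of $\lambda$ is built by adding a row of $a_1+1$ boxes, a column of $b_1$ boxes, a row of $a_2+1$ boxes, and so on. By Pieri's rules, the induced representation contains $S^\lambda$. Its dimension is $nD(\lambda)/\prod_i(a_i+1)$. We have $n\le2s(a_1+1)$. Since the $a_i$ are distinct, $\prod_{i\ge2}(a_i+1)\ge(s-1)!\ge s/2$. The dimension is therefore at most $4D(\lambda)$.
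\end{proof}

No polynomial bound holds for Young subgroups alone. By Young's rule, $\R^{S_n/S_\mu}$ contains $S^\lambda$ only if $\lambda$ dominates $\mu$, and its dimension is then at least $n!/\prod_i\lambda_i!$. For $n=2k$ and $\lambda=(k,1^k)$ we have $d_\lambda=\binom{2k-1}{k}$, so an IGN layer containing $S^\lambda$ has at least $(2k)!/k!=d_\lambda^{\Omega(\log\log d_\lambda)}$ neurons. For $k\geq2$, the proof above shows that the layer $\R^{S_n/(S_k\times A_k)}$ contains $S^\lambda$ with only $4d_\lambda$ neurons. For $n=20$ the two widths are about $6.7\cdot10^{11}$ and $3.7\cdot10^5$.

\section{Conclusions and Future Directions}\label{sec:concl}

We have determined the largest possible cost of making a representation compatible with a point-wise activation. It is quasi-polynomial in the dimension, and it is attained by Barnes--Wall and Clifford groups. It remains to find the least value of $m_0$ and the exceptional values of $W_*$ below it, as \citet{collins2007} did for Jordan's theorem. A second problem is to compute a layer of nearly minimal width from generators of the group. Finally, one can ask how the worst case changes when the activation acts on blocks of coordinates.

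\appendix
\section{Appendix}

\subsection{Tools from Group Theory}

An irreducible representation over a field is \emph{primitive} if it is not induced, over that field, from a proper subgroup. We use Jordan's theorem, the fact that irreducible complex representations of nilpotent groups are monomial, and the following results.

\paragraph{(F1) Clifford theory.} See \citet[\S\S49--51]{curtis1962}. Let $N$ be normal in $G$. A primitive representation of $G$ restricts to a multiple of one irreducible representation of $N$. Next, let $U$ be any irreducible complex representation of $G$, and let $U_0$ be an irreducible constituent of $U|_N$ with inertia group $T$. Then $U=\Ind_T^G(U_0\otimes U_1)$, where $t\in T$ acts as $\alpha(t)\otimes\beta(t)$. Here $\alpha(t)$ normalizes the image of $N$ in $\GL(U_0)$, and $\beta$ is a projective representation of $T/N$.

\paragraph{(F2) The generalized Fitting subgroup.} See \citet[\S31]{aschbacher2000}. The characteristic subgroup $F^*(G)$ is the central product of the largest normal $p$-subgroups $O_p(G)$ and of the components, which are the subnormal quasisimple subgroups. It contains its own centralizer in $G$. For $L$ quasisimple, $\Aut(L)$ embeds in $\Aut(L/Z(L))$.

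\paragraph{(F3) Quasisimple groups.} See \citet{landazuri1974} and \citet[Chapter~5]{kleidman1990}. The following holds with finitely many exceptions. A quasisimple group $L$ is $A_n$, or its double cover, or a central quotient of a simply connected group of Lie type over $\F_q$. In the last case let $r$ be the rank of the ambient algebraic group, with the convention $\SU_n(q)\le\SL_n(q^2)$. Put $S=L/Z(L)$, and let $J$ be the index in $S$ of a Sylow subgroup for the defining characteristic. Then $|\Out(S)|=O(r\log q)$. The dimension $k$ of any non-trivial complex representation of $L$ and the index $J$ are bounded as follows.
\begin{center}
\begin{tabular}{lcc}
Type & $k$ is at least & $J$ is at most\\\hline
$\SL_{r+1}(q)$, $\SU_{r+1}(q)$ & $q^r/4$ & $q^{r^2/2+O(r)}$\\
$\Sp_{2r}(q)$, $q$ odd, $r\ge2$ & $q^r/4$ & $q^{r^2+O(r)}$\\
other classical types, $r\ge2$ & $q^{2r-3}/4$ & $q^{r^2+O(r)}$\\
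exceptional types & $q/4$ & $q^{O(1)}$
\end{tabular}
\end{center}

\paragraph{(F4) Isotropic subspaces.} See \citet{taylor1992}. A symplectic space $\F_p^{2a}$ has $\prod_{j=1}^a(p^j+1)$ Lagrangian subspaces. A non-degenerate quadratic space $\F_2^{2a}$ of plus type has $\prod_{j=0}^{a-1}(2^j+1)$ maximal totally singular subspaces, each of dimension $a$. One of minus type has $\prod_{j=2}^{a}(2^j+1)$ of them, each of dimension $a-1$.

\subsection{Proof of the Spanning Lemma}\label{app:spanning}

\begin{proof}[Proof of Lemma~\ref{lem:spanning}]
We first recall the argument of \citet{wood1996} and \citet{pacini2024}, which also works over $\C$. Let $M$ be an invertible matrix with $f(\sum_jM_{ij}x_j)=\sum_jM_{ij}f(x_j)$ for all $i$ and $x$. If some row had two non-zero entries $s$ and $t$, we would get $f(sx+ty)-f(sx)-f(ty)+f(0)=0$ for all scalars $x,y$. By continuity $f$ would be affine. So $M$ is monomial, and each non-zero entry $t$ satisfies $f(tx)=tf(x)$.

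An admissible representation is therefore monomial. The stabilizer of a coordinate line acts on that line by roots of unity $t$ with $f(tx)=tf(x)$. In class $(+)$ this forces $t=1$, and in class $(\pm)$ it forces $t=\pm1$. Conversely, the standard basis of a representation induced from such a character makes it admissible. So the admissible representations are, up to isomorphism, the permutation, signed permutation and complex monomial representations respectively.

By complete reducibility, a representation contains $V$ exactly when it maps onto $V$. The non-zero images of its basis vectors, or of its basis lines, then form an invariant spanning set. Conversely, an invariant spanning set $X$ of vectors gives a surjection $\R^X\to V$. An invariant spanning set of lines gives a surjection from their external direct sum.
\end{proof}

Each of the three classes of admissible representations is closed under direct sums and induction. Hence $w_*(V\oplus V')\le w_*(V)+w_*(V')$ and $w_*(\Ind_H^GV)\le[G:H]\,w_*(V)$. Over $\Q$ or $\C$, every representation $V$ is a direct sum of representations induced from primitive representations $V_k$ of subgroups, of indices $i_k$. We call the $V_k$ the \emph{primitive pieces} of $V$. They satisfy
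\begin{equation}\label{eq:pieces}
\dim V=\sum_ki_k\dim V_k,\qquad w_*(V)\le\sum_ki_k\,w_*(V_k).
\end{equation}

\subsection{The Extremal Representations}\label{app:lower}

Identify $\C^{2^m}$ with the space of functions on $\F_2^m$, and let $e_0$ be the indicator function of $0$. For a nowhere vanishing function $v$, put $\Delta_sv(x)=v(x+s)/v(x)$. These operators commute, and
\begin{equation}\label{eq:cocycle}
\Delta_{s+s'}v(x)=\Delta_sv(x+s')\,\Delta_{s'}v(x).
\end{equation}
Let $\cD$ be the group of nowhere vanishing functions $\delta$ with $\delta(0)=1$ and $\Delta_s\Delta_t\Delta_u\delta=1$ for all $s,t,u$. It is known \citep{tao2012} that these are the functions
\[
\delta(x)=\mathrm{i}^{\sum_j\alpha_jx_j}(-1)^{\sum_{j<k}\beta_{jk}x_jx_k},\qquad\alpha_j\in\Z/4,\quad\beta_{jk}\in\Z/2,\quad x_j\in\{0,1\}.
\]
Indeed, these functions lie in $\cD$. Conversely, for $\delta\in\cD$ each $\Delta_s\Delta_t\delta$ is constant, hence equal to $\pm1$ by \eqref{eq:cocycle}. This leaves four possible values of $\delta$ at each point of weight one, and then two at each point of weight two. The remaining values are determined by induction on the weight.

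Let $\cD^\R$ consist of the functions $\pm\delta$ with $\delta\in\cD$ real. Then $|\cD|=2^{m(m+3)/2}$ and $|\cD^\R|=2^{1+m(m+1)/2}$. Since $\prod_{j\ge1}(1+2^{-j})<3$, we have
\begin{equation}\label{eq:three}
\sigma_m<3|\cD|,\qquad\tau_m<3|\cD^\R|.
\end{equation}

We let $\cD$ and $\cD^\R$ act as diagonal matrices, and $\AGL_m(2)$ as permutation matrices. Let $\mathsf H$ be the matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ applied to the first bit. The complex and real Clifford groups are
\[
\Gamma_m^\C=\langle\cD,\AGL_m(2),\mathsf H\rangle,\qquad\Gamma_m^\R=\langle\cD^\R,\AGL_m(2),\mathsf H\rangle.
\]
They are finite \citep{nebe2001}. Every element of $\Gamma_m^\R$ is a rational matrix or $\sqrt2$ times one. The rational elements therefore form a normal subgroup $\Gamma_m^\Q$ of index $2$. All three groups contain $-1$.

\begin{lemma}\label{lem:lower}
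Let $m\ge4$. Every orbit of $\Gamma_m^\C$ on lines has at least $\sigma_m$ elements. Every orbit of $\Gamma_m^\Q$ on non-zero real vectors has at least $\tau_m$ elements.
\end{lemma}

\begin{proof}
In the complex case, $\Gamma=\Gamma_m^\C$ and we count lines. In the real case, $\Gamma=\Gamma_m^\R$ and we count vectors. Since $\Gamma_m^\Q$ is normal, all its orbits inside one $\Gamma_m^\R$-orbit have the same size. In both cases we may therefore move a given vector $v\ne0$ by any element of $\Gamma$.

\emph{The orbit of $e_0$.} Apply $\mathsf H$ to $k$ bits, then a diagonal matrix, then an affine map. There are $2^{m-k}\binom mk_2$ affine subspaces of dimension $k$, where $\binom mk_2$ is the Gaussian binomial coefficient. Each is the support of $2^{k(k+3)/2}$ complex lines, or of $2^{1+k(k+1)/2}$ real vectors, obtained in this way. The identity $\sum_k\binom mk_22^{k(k-1)/2}t^k=\prod_{j=0}^{m-1}(1+2^jt)$ gives totals of $\sigma_m$ and $2\tau_m$. The lemma thus holds for all multiples of vectors in $\Gamma e_0$.

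\emph{Removing zero coordinates.} Extend the $2$-adic absolute value $|\cdot|_2$ to $\C$. Choose $\gamma\in\Gamma$ and $x$ maximizing $|(\gamma v)(x)|_2$, and replace $v$ by $\gamma v$. Suppose that $v(y)=0$ for some $y$. Since $\AGL_m(2)$ is $2$-transitive, some vector of $\Gamma v$ has the coordinate $(v(x)+v(y))/\sqrt2$. Its $2$-adic absolute value is $\sqrt2\,|v(x)|_2$, which contradicts maximality. So $v$ vanishes nowhere.

\emph{Counting.} Let $\mathcal O$ be the $\cD$-orbit of the line $\C v$, or the $\cD^\R$-orbit of $v$. The group $\AGL_m(2)$ normalizes both $\C^*\cD$ and $\cD^\R$, so it maps $\mathcal O$ to orbits of the same kind. Each of these has $|\cD|$, respectively $|\cD^\R|$, elements. If there are at least three of them, we conclude by \eqref{eq:three}. Otherwise $\AGL_m(2)$ fixes $\mathcal O$, because it is perfect.

In that case $(v\circ g)/v\in\C^*\cD$ for all $g\in\AGL_m(2)$, so $v\circ g$ and $v$ have the same third derivatives. Taking translations shows that $\theta(s,t,u)=\Delta_s\Delta_t\Delta_uv(x)$ does not depend on $x$. By \eqref{eq:cocycle}, it is a character in $u$. Taking linear maps that fix $s$ and $t$ shows that this character is constant outside $\langle s,t\rangle$. As $m\ge4$, there are $u,u'$ such that $u$, $u'$ and $u+u'$ all lie outside $\langle s,t\rangle$. The constant is therefore $1$, and $\theta=1$. Hence $v$ is a multiple of an element of $\cD$, which lies in $\cD^\R$ if $v$ is real. So $v$ is a multiple of a vector in $\Gamma e_0$, and the first step applies.
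\end{proof}

\subsection{Quasisimple Groups}

Fix $c=9/20$. What matters later is that $c<1/2$.

\begin{lemma}\label{lem:qs}
There is a constant $C_0\ge3$ with the following property. Let $L\le\GL(U)$ be a finite quasisimple group acting irreducibly on a complex space of dimension $k$, and put $x=\log k$. Then the normalizer of $L$ in $\GL(U)$ has an orbit of at most $2^{cx^2+C_0x}$ lines.
\end{lemma}

\begin{proof}
Put $S=L/Z(L)$. The normalizer modulo scalars embeds in $\Aut(S)$. Since $x\ge1$, we may discard finitely many groups $S$ by enlarging $C_0$. For groups of Lie type, (F3) gives $r\log q=O(x)$. Thus $\log|\Out(S)|=O(x)$ in all remaining cases. It suffices to find a line whose $L$-orbit $\Omega$ satisfies $\log|\Omega|\le cx^2+O(x)$.

\emph{Alternating groups.} If $L=A_n$, then $U$ is a summand of the restriction of some $S^\lambda\otimes\C$ with $d_\lambda\le2k$. Theorem~\ref{th:sym} gives an orbit of size $k^{O(1)}$. If $L$ is the double cover, consider the Klein four-groups on $\lfloor n/4\rfloor$ disjoint sets of four points. They lift to commuting quaternion groups, which generate an extraspecial group. Hence $k\ge2^{\lfloor n/4\rfloor}$, and $\log|S|=O(x\log2x)\le cx^2+O(x)$.

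\emph{Most groups of Lie type.} The preimage in $L$ of a Sylow subgroup of $S$ is nilpotent. It therefore has a subgroup of index at most $k$ that fixes a line, which gives $|\Omega|\le kJ$. For exceptional types, $\log|\Omega|=O(x)$. For the other classical types in (F3), we have $r\le\frac{x+2}{2\log q}+\frac32$, and so $\log|\Omega|\le x^2/4+O(x)$.

For the first two rows of (F3), put $t=r\log q\le x+2$. Then
\begin{equation}\label{eq:sylow}
\log|\Omega|\le\frac{t^2}{2\log q}+O(x)\quad\text{for $\SL$ and $\SU$},\qquad\log|\Omega|\le\frac{t^2}{\log q}+O(x)\quad\text{for $\Sp$}.
\end{equation}
Since $1/(2\log3)<c$ and $1/\log5<c$, only $\SL_{r+1}(2)$, $\SU_{r+1}(2)$ and $\Sp_{2r}(3)$ remain. If $k\ge q^{3r/2}$, then $t\le2x/3$ and \eqref{eq:sylow} is again sufficient.

\emph{Small representations of the three remaining families.} Assume that $k<q^{3r/2}$ and that $r$ is large. View $U$ as a representation of the matrix group $\hat L$ that covers $L$. This group has a block triangular subgroup $A\rtimes\SL_h(q_0)$, with $A$ abelian, as follows.
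\begin{center}
\begin{tabular}{lcclc}
$\hat L$ & $h$ & $q_0$ & $A$ & $\log[\hat L:A\rtimes\SL_{h-1}(q_0)]$\\\hline
$\SL_{r+1}(2)$ & $r$ & $2$ & $\F_2^h$ & $O(r)$\\
$\SU_{r+1}(2)$ & $\lceil r/2\rceil$ & $4$ & Hermitian $h\times h$ matrices & $r^2/4+O(r)$\\
$\Sp_{2r}(3)$ & $r$ & $3$ & symmetric $h\times h$ matrices & $(r^2/2)\log3+O(r)$
\end{tabular}
\end{center}
Each entry of the last column is at most $cx^2+O(x)$. So it suffices to find a line fixed by a copy of $A\rtimes\SL_{h-1}(q_0)$. Note that $k<q_0^{3h/2}$.

The kernel of $U$ is central, so some non-trivial character $\chi$ of $A$ occurs in $U$. Its orbit under $\SL_h(q_0)$ has at most $k$ elements. In the last two rows, the trace pairing identifies $\chi$ with a Hermitian or symmetric form on $\F_{q_0}^h$, of some rank $s\ge1$. If $2\le s\le h-2$, counting the possible radicals shows that the orbit has at least $q_0^{2(h-2)}$ elements. If $s\ge h-1$, the stabilizer has order at most $q_0^{h^2/2+O(h)}$, so the orbit has at least $q_0^{h^2/2-O(h)}$ elements. Both numbers exceed $k$ for large $h$, so $s=1$.

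In all three rows, the orbit of $\chi$ therefore has at least $q_0^{h-1}$ elements, and the stabilizer of $\chi$ contains a copy of $\SL_{h-1}(q_0)$. The $\chi$-eigenspace has dimension at most $k/q_0^{h-1}<q_0^{h/2+1}$. For large $h$ this is less than $q_0^{h-2}/4$, so $\SL_{h-1}(q_0)$ acts trivially on it by (F3). Any line in this eigenspace is as required.
\end{proof}

\subsection{Primitive Representations}

In this section $K$ is $\Q$ or $\C$, and $G\le\GL(V)$ is finite and primitive over $K$, with $\dim V=d$. By (F1), the irreducible complex constituents of a normal subgroup of $G$ are Galois conjugate. They have the same kernel, so each of them is faithful.

Let $Z$ be maximal among the abelian normal subgroups of $G$, and put $G_1=C_G(Z)$ and $F=F^*(G_1)$. The group $Z$ is cyclic. If $K=\C$, it consists of scalars and $G_1=G$. If $K=\Q$, then $[G:G_1]\le\varphi(|Z|)\le d$, where $\varphi$ is Euler's function. The maximality of $Z$ implies that
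\begin{equation}\label{eq:char}
\text{every abelian characteristic subgroup of $G_1$ lies in $Z$.}
\end{equation}
In particular $C_{G_1}(F)=Z(F)=Z$.

We recall the structure of $P=O_p(G_1)$, which goes back to P.~Hall. If $P$ had class $n\ge3$, the term $\gamma_{n-1}(P)$ of its lower central series would be abelian and not central, contrary to \eqref{eq:char}. So the commutator subgroup $P'$ is central, and it is cyclic of some order $p^s$. If $s\ge2$, the $p^{s-1}$-th powers commute with each other, so they are central by \eqref{eq:char}. Then $P'$ has exponent at most $p^{s-1}$, which is absurd. Hence $|P'|\le p$, and the commutator makes $P/Z(P)$ a symplectic space $\F_p^{2a_p}$. A faithful irreducible character of $P$ vanishes outside $Z(P)$ and has degree $p^{a_p}$.

Let $U$ be an irreducible complex constituent of $V|_{G_1}$, and let $U_0$ be an irreducible constituent of $U|_F$. Put $a=a_2$, and define real numbers $y,z\ge0$ by
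\[
\dim U_0=2^{a+y},\qquad\dim U=2^{a+y+z}.
\]
Finally, let $g(x)=x^2/2+C_0x$. Note that $\log\sigma_a\le g(a)$ and $g(x)+g(x')\le g(x+x')$.

\begin{lemma}\label{lem:coarse}
For all $n\geq1$ we have $\log W_\C(n)\le g(\log n)$. Moreover, in the above notation,
\begin{equation}\label{eq:key}
\log w_\C(U)\le\log\sigma_a+cy^2+C_0y+g(z).
\end{equation}
\end{lemma}

\begin{proof}
By (F2), $U_0$ is a tensor product of faithful irreducible representations of the groups $O_p(G_1)$ and of the components. In each tensor factor we choose a non-empty set of lines that is invariant under the normalizer of the corresponding group.

For $O_p(G_1)$ we take the joint eigenlines of its maximal abelian subgroups. These subgroups correspond to Lagrangian subspaces. Since the character vanishes outside the center, each of them has $p^{a_p}$ eigenspaces, all of dimension one. By (F4) we obtain at most $p^{a_p}\prod_{j=1}^{a_p}(p^j+1)$ lines. For $p=2$ this is $\sigma_a$. For odd $p$ and $x=a_p\log p$, its logarithm is at most $x^2/(2\log p)+3x\le cx^2+C_0x$. For the components we use Lemma~\ref{lem:qs}.

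The normalizer $\mathcal N$ of $F$ in $\GL(U_0)$ preserves each $O_p(G_1)$ and permutes the components. It therefore permutes the subalgebras of $\End(U_0)$ that they generate, which are the endomorphism algebras of the tensor factors. So each element of $\mathcal N$ is a tensor product of isomorphisms between factors. We make the above choice in one factor from each $\mathcal N$-orbit and transport it to the others. The tensor products of the chosen lines form an $\mathcal N$-invariant set $\Omega_0$ with
\[
\log|\Omega_0|\le\log\sigma_a+cy^2+C_0y\le g(a+y).
\]

Write $U=\Ind_T^{G_1}(U_0\otimes U_1)$ as in (F1), so that $[G_1:T]\dim U_1=2^z$. The finite projective group $\beta(T)$ lifts to a finite subgroup of $\SL(U_1)$. It therefore preserves a non-empty set $\Omega_1$ of at most $W_\C(\dim U_1)$ lines. The $G_1$-translates of $\Omega_0\otimes\Omega_1$ form an invariant set, which spans $U$ by irreducibility. Thus
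\begin{equation}\label{eq:clifford}
w_\C(U)\le|\Omega_0|\,[G_1:T]\,W_\C(\dim U_1).
\end{equation}

We prove the first claim by induction on $n$, the case $n=1$ being clear. The ratio $2^{g(\log n)}/n$ is non-decreasing, so by \eqref{eq:pieces} it is enough to treat a primitive complex $V$ of dimension $n>1$. Then $U=V$ and $T=G_1=G$. Also $\dim U_0>1$, for otherwise $F=Z$, and $G=C_G(F)=Z$ would be abelian. So $\dim U_1<n$, and the claim follows from \eqref{eq:clifford} and the superadditivity of $g$. Inserting it in \eqref{eq:clifford} gives \eqref{eq:key}.
\end{proof}

We now pass from complex lines to real vectors. The stabilizer of a line acts on it through a cyclic group of eigenvalues. If $V$ is real, an orbit of $n$ lines in $V\otimes\C$ therefore gives an orbit of at most $N(V)\,n$ non-zero vectors.

Suppose that $K=\Q$. Then $\varphi(N(V))\le d$, so $N(V)\le2d^2$. A subgroup that fixes a non-zero complex vector also fixes a non-zero rational vector, and the orbit of the latter spans $V$. Together with $[G:G_1]\le d$, this gives
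\begin{equation}\label{eq:transfer}
w_*(V)\le2d^3\,w_\C(U).
\end{equation}
Here and below, $*$ is $+$ or $\pm$ if $K=\Q$, and $*$ is $\C$ if $K=\C$. In the latter case \eqref{eq:transfer} is trivial.

\begin{lemma}\label{lem:stability}
Let $2^m\le d<2^{m+1}$ with $m$ sufficiently large. If $w_*(V)>\kappa_{m-1}$, then $y=O(1)$, $z=O(1)$ and $a\ge m-O(1)$.
\end{lemma}

\begin{proof}
Put $x=a+y+z<m+1$. By \eqref{eq:key} and \eqref{eq:transfer},
\[
\frac{m^2}2-O(m)\le\frac{a^2}2+cy^2+\frac{z^2}2\le\frac{x^2}2-\frac{xy}{20}-az.
\]
It follows that $x\ge m-O(1)$, then that $y=O(1)$, and that $az=O(m)$. Since $a+z\ge m-O(1)$, one of $a$ and $z$ is $O(1)$.

Suppose that $a=O(1)$, so that $\dim U_0$ is bounded. The group $F/Z$ is the direct product of the groups $\F_p^{2a_p}$ and of the simple quotients of the components. There are at most $y$ components, and their simple quotients have bounded order by Jordan's theorem. So $|F/Z|$ is bounded. The group $G_1/Z$ acts faithfully on $F$ and trivially on $Z$. Its elements that also act trivially on $F/Z$ embed in $\Hom(F/Z,Z)$, which has order at most $|F/Z|$ because $Z$ is cyclic. Hence $[G_1:Z]$ is bounded, and so is $\dim U=2^x$. This is impossible for large $m$.
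\end{proof}

\begin{lemma}\label{lem:dichotomy}
There is a constant $C_1\ge4$ such that the following holds whenever $m\ge1$ and $2^m\le d<2^{m+1}$. Either $w_*(V)\le C_1\kappa_{m-1}$, or $d=2^m$ and $w_*(V)\le\kappa_m$.
\end{lemma}

\begin{proof}
For bounded $m$, the width is bounded by \eqref{eq:transfer} and Lemma~\ref{lem:coarse}. We may therefore assume that $m$ is large and that the conclusion of Lemma~\ref{lem:stability} holds.

\emph{The complex case.} Here $V=U$ and $a\le m$, and \eqref{eq:key} gives $w_\C(V)=O(\sigma_a)$. If $a<m$, the first alternative holds. If $a=m$, then $d=2^m$ because $2^a$ divides $d$. So $y=z=0$, and \eqref{eq:key} gives $w_\C(V)\le\sigma_m$.

\emph{The rational case.} Let $P=O_2(G_1)$. The unique involution of $Z(P)$ acts on $V$ as $-1$, and $P'=\{\pm1\}$. Let $\cB$ be the family of those elementary abelian subgroups of $P$ that do not contain $-1$ and have the largest possible order. This family is invariant under conjugation by $G$. Each $B\in\cB$ meets $Z(P)$ trivially, so each of its non-identity elements is conjugate to its negative and has trace zero. The fixed space $V^B$ thus has dimension $d/|B|$.

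Suppose that $|Z(P)|=2$. Then squaring defines a non-degenerate quadratic form on $P/Z(P)$. The members of $\cB$ are the lifts of the maximal totally singular subspaces $I$, and each $I$ has $2^{\dim I}$ lifts. In minus type, $I^\perp$ contains an anisotropic plane, whose preimage in $P$ is a quaternion group $Q_8$.

Suppose that $|Z(P)|\ge4$. Then $-1$ is a square in $Z(P)$, so $u\mapsto u^2$ induces a homomorphism $P/Z(P)\to Z(P)/Z(P)^2\cong\F_2$. If it were non-trivial, the preimage in $P$ of its kernel would be a characteristic subgroup of index $2$. The center of this subgroup would be larger than $Z(P)$, contrary to \eqref{eq:char}. So every non-trivial coset of $Z(P)$ contains exactly two involutions. The members of $\cB$ are then the lifts of the Lagrangian subspaces, each of which has $2^a$ lifts.

By (F4) we obtain the following table. It defines an integer $b$, and it lists a subgroup $R\le P$ that centralizes a given $B\in\cB$.
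\begin{center}
\begin{tabular}{lccccc}
Case & $b$ & $|B|$ & $|\cB|$ & $\dim V^B$ & $R$\\\hline
plus type & $a$ & $2^a$ & $\tau_b$ & $d/2^b$ & $\{\pm1\}$\\
$|Z(P)|\ge4$ & $a+1$ & $2^a$ & $\tau_b/4$ & $2d/2^b$ & $\Z/4$\\
minus type & $a+1$ & $2^{a-1}$ & $\tau_b/24$ & $4d/2^b$ & $Q_8$
\end{tabular}
\end{center}
The only involution of $R$ is $-1$, so $R$ acts freely on $V^B\setminus\{0\}$. The irreducible rational representations of $R$ with this property have dimension $1$, $2$ and $4$ respectively. Hence $2^b$ divides $d$, and $b\le m$. Moreover $\dim V^B=O(1)$, since $a\ge m-O(1)$.

Choose a $G$-invariant lattice $\Lambda$ in $V$ and a $G$-invariant rational inner product. Let $X_B$ be the set of shortest non-zero vectors of $\Lambda\cap V^B$. For any $G$-orbit $\cB_0\subseteq\cB$, the set $X=\bigcup_{B\in\cB_0}X_B$ is non-empty and invariant, and $X=-X$. So $w_+(V)\le|X|$ and $w_\pm(V)\le|X|/2$.

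Two shortest vectors $u\ne\pm v$ of a lattice are never congruent modulo twice that lattice, as $(u\pm v)/2$ would be shorter. This gives Minkowski's bound $|X_B|\le2(2^{\dim V^B}-1)$. If $b<m$, then $|X|=O(\tau_{m-1})$ and the first alternative holds.

Now let $b=m$, so that $d=2^m$. In the second row, $|X_B|\le6$ is divisible by $|R|=4$, so $|X_B|=4$. In the third row, $|X_B|\le30$ is divisible by $8$, so $|X_B|\le24$. In both cases $|X|\le\tau_m$.

In the first row each $V^B$ is a rational line and $|X_B|=2$. We must therefore find an orbit $\cB_0$ containing at most half of $\cB$. The class of $\|v\|^2$ in $\Q^*/(\Q^*)^2$, for $0\ne v\in V^B$, depends only on the $G$-orbit of $B$. It is enough to show that this class takes two values. Fix $B$ and $v$, and let $t\in P\setminus\pm B$ be an involution. It does not centralize $B$, so $tv$ lies in a different eigenspace of $B$ and is orthogonal to $v$. The group $\langle C_B(t),t\rangle$ belongs to $\cB$ and fixes $v+tv$, whose squared norm is $2\|v\|^2$. So $G$ has at least two orbits on $\cB$, and the smallest one gives $|X|\le\tau_m$.
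\end{proof}

\subsection{Proof of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:real}]
A permutation matrix with an eigenvalue of order $N$ has a cycle whose length is divisible by $N$. This gives the lower bound. For the upper bound, take an invariant spanning set of at most $W_\C(d)$ lines in $V\otimes\C$. Replacing each orbit of lines by an orbit of vectors multiplies its size by at most $N(V)$. Hence $V\otimes\C$ lies in a permutation representation $\C^X$ with $|X|\le N(V)\,W_\C(d)$. Comparing multiplicities shows that $V$ lies in $\R^X$.
\end{proof}

By Lemma~\ref{lem:coarse} and Theorem~\ref{th:real}, we have $W_\pm(d)\le W_+(d)\le2d^2\,W_\C(d)<\infty$. All three suprema are therefore attained.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $2^m\le d<2^{m+1}$. We work over $\Q$ for the classes $+$ and $\pm$, and over $\C$ otherwise.

\emph{Upper bound.} By Lemma~\ref{lem:dichotomy}, a primitive representation of dimension in $[2^j,2^{j+1})$ has width at most $C_1\kappa_j$. This also holds for $j=0$, where the width is at most $2$. The sequence $\kappa_j/2^j$ is non-decreasing. So, for $V$ of dimension $d$, the primitive pieces of dimension less than $2^m$ contribute at most
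\[
d\cdot\frac{C_1\kappa_{m-1}}{2^{m-1}}\le4C_1\kappa_{m-1}
\]
to the bound in \eqref{eq:pieces}. There is at most one other piece, and it has index $i_k=1$. If there is none, or if its width is at most $C_1\kappa_{m-1}$, then $w_*(V)\le5C_1\kappa_{m-1}$. This is at most $\kappa_m$ for large $m$, because $\kappa_m/\kappa_{m-1}>2^m$. Otherwise, by Lemma~\ref{lem:dichotomy}, that piece is a direct summand of dimension $2^m$ and of width at most $\kappa_m$. In every case $w_*(V)\le\kappa_m+W_*(d-2^m)$.

\emph{Lower bound.} Let $m\ge4$. Let $\Gamma$ be $\Gamma_m^\Q$ or $\Gamma_m^\C$, acting on its natural space $E$ of dimension $2^m$. By Lemma~\ref{lem:lower} and the inequality $w_+\le2w_\pm$, we have $w_*(E)\ge\kappa_m$. This settles the case $d=2^m$.

Otherwise let $G'\le\GL(V')$ attain $W_*(d-2^m)$. Enlarging a group cannot decrease the width, so we may assume that $-1\in G'$. Let $\Gamma\times G'$ act on $E\oplus V'$, and consider an invariant spanning set. Suppose that it contains the orbit of a vector $u+v'$, or of its line, with $u\in E$ and $v'\in V'$ both non-zero. Let $n$ and $n'$ be the sizes of the corresponding orbits of $u$ and $v'$. For vectors, the mixed orbit has size $nn'$, and $n,n'\ge2$. For lines, it has size at least $2nn'$, since $u+v'$ and $-u+v'$ span different lines. In both cases it has at least $n+n'$ elements, so we may replace it by the two separate orbits. After all such replacements we have a disjoint union of invariant spanning sets of $E$ and $V'$. Hence $w_*(E\oplus V')\ge\kappa_m+W_*(d-2^m)$.

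The first listed consequence is the case $d=2^m$. The second follows by iterating the recursion until the dimension is less than $2^{m_0}$. The third follows from the second, since $\log\kappa_m=m^2/2+O(m)$.
\end{proof}

\end{document}
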